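# How Well Can Corrupted Labels Be Detected from Clusterability Alone?

Claude

*Autonomous unpublished manuscript*

## Abstract

SimiFeat (Zhu et al., 2022) detects corrupted labels by comparing each label with those of its $k$ nearest neighbors. Suppose that, in expectation, at most a fraction $\delta$ of the neighborhoods mix true classes, and that labels are corrupted independently with probability at most $e<1/2$. The vote then has error at most $\delta+B$, where $B$ is a binomial tail. We determine how far this guarantee can be improved. For $\delta\ge B$, we characterize the minimax error on *every* $k$-NN graph within a universal constant, and attain it with a polynomial-time, training-free score. Over all feature sets in $\mathbb R^d$, the minimax error has order
$$B+\delta e+\min\Big\{\delta,\ e,\ \sqrt{\delta e\,\tau_d/(k+\tau_d)}\Big\},$$
where $\tau_d$ is the strict kissing number. We also find its exact limits as $k\to\infty$ with $\tau_d/k\to0$ or $\tau_d/k\to\infty$. In contrast, any rule that scores instances by their noisy labels and unweighted $k$-NN label histograms has worst-case error at least $\min\{\delta,e/(2+e)\}$, even on the line.

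## 1. Introduction

Finding wrong labels is often the first step in cleaning a dataset. Zhu et al. (2022) showed that good features allow this step to be carried out without training. Their detector summarizes each neighborhood by a histogram of noisy labels, and then either votes or ranks. Its analysis rests on label clusterability: most neighborhoods contain a single true class.

**Limitations of the existing guarantees.** Two questions remain. 1) The voting bound charges a full error to every mixed neighborhood, however rare corruptions are. It is not known when this cost is necessary. 2) The ranking bound assumes that clean and corrupted instances have separated scores. It does not say which score makes the best use of clusterability.

We answer both questions by looking at the neighborhoods that *contain* an instance. An unusual but correct label makes all of them mixed, whereas a corrupted label does not affect their true classes. Clusterability therefore limits how many correct labels can disagree with many neighborhoods. We show that, up to a constant factor and the tail $B$, this is the only evidence a detector can rely on.

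Our contributions are as follows. All assume independent corruptions at rates at most $e<1/2$.

- *Optimality on every graph:* For $\delta\ge B$, we give upper and lower bounds that match within a factor of 64 for every fixed feature set (Theorem 4.1).
- *The role of dimension:* We obtain the worst-case error in $\mathbb R^d$ up to universal constants for all $d,k,\delta,e$ (Theorem 4.2).
- *Sharp constants:* For fixed $\delta\le1/2$, $e$ and number of classes, the worst-case error tends to $\delta e/(1-e)$ when $k/\tau_d\to\infty$. It tends to $\min\{\delta,e\}$ when $k\to\infty$ and $k/\tau_d\to0$ (Theorem 4.3).
- *A barrier for soft labels:* No scoring of unweighted histograms achieves these gains. In one family of examples, all such rules have $F_1\to0$, while our ranking, given the number of corruptions, has $F_1\to1$ (Section 5).

### 1.1 Related Works

**$k$-NN under label noise.** Editing by neighbor votes goes back to Wilson (1972). Gao et al. (2016), Reeve and Kabán (2019), Cannings et al. (2020) and Bahri et al. (2020) prove convergence rates under smoothness assumptions, with the Bayes classifier as the target. Our target is the realized set of corrupted labels, and we assume only clusterability (Zhu et al., 2021; 2022). The closest result is Proposition 4.1 of Zhu et al. (2022). We know of no published matching lower bound under this assumption.

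**Reverse neighbors and load balancing.** Blame-based editing deletes instances that cause others to be misclassified (Pasquier et al., 2005). Reverse-neighbor counts also underlie work on hubness (Radovanović et al., 2010; Tomašev and Buza, 2015). Our score combines this viewpoint with the balanced allocations of Hajek (1990). What is new is its statistical optimality. Our geometric lemma is a version of the cone argument of Stone (1977).

**Planted sets.** Our lower bound for a fixed graph adapts the Bayesian proof, by Mossel et al. (2022), of the spread lemma (Alweiss et al., 2021; Frankston et al., 2021). Lee et al. (2025) combine that proof with duality to locate, up to a constant factor, the noise levels at which a planted set of known size can be recovered. Here the noise level is held fixed, the error itself is determined up to a constant, and the matching detector is efficient.

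## 2. Preliminaries

**Instances.** There are $N>k\ge1$ instances with features $x_n\in\mathbb R^d$, clean labels $y_n\in[K]$ and noisy labels $\tilde y_n\in[K]$, where $K\ge2$. Pairwise Euclidean distances are assumed distinct. The corrupted set is $C=\{n:\tilde y_n\ne y_n\}$. The *neighborhood* $V_j$ consists of $j$ and its $k$ nearest neighbors. It is *pure* if all its clean labels agree, and *mixed* otherwise.

**Clusterability.** Throughout, $0<\delta\le1$ and $0<e<1/2$.

**Definition 2.1.** A *$(\delta,e)$-model* is a joint law of the features and labels such that:

1. the expected number of mixed neighborhoods is at most $\delta N$;
2. given all features and clean labels, the noisy labels are independent, and each is corrupted with probability at most $e$.

Zhu et al. (2022, Definition 2.1) require each neighborhood to be mixed with probability at most $\delta$. This implies condition 1, and follows from it after a random shuffle of the indices. By *symmetric noise* we mean that only classes 1 and 2 occur and each label is flipped with probability exactly $e$.

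**Corrupted label detection.** A possibly randomized detector sees the features and noisy labels and outputs a set $\hat C$. Its *risk* is $\mathbb E|\hat C\triangle C|/N$. We compute the $F_1$-score from expected counts:
$$F_1=\frac{2\,\mathbb E|\hat C\cap C|}{\mathbb E|\hat C|+\mathbb E|C|}=1-\frac{N\cdot\text{risk}}{\mathbb E|\hat C|+\mathbb E|C|}.$$

Let $R_x$ be the minimax risk over $(\delta,e)$-models with fixed features $x=(x_1,\dots,x_N)$. Let $R_d$ be the supremum over $N$ of the minimax risk over all $(\delta,e)$-models in $\mathbb R^d$.

Let $y_j^{\rm vote}$ be a most frequent noisy label in $V_j$. Call $j$ *good* if $V_j$ is pure and its vote equals its clean label, and *bad* otherwise. Set
$$B=\mathbb P\big(\mathrm{Bin}(k+1,e)\ge(k+1)/2\big).$$
A pure neighborhood votes wrongly with probability at most $B$. Thus the number $b$ of bad indices satisfies
$$\mathbb Eb/N\le\delta+(1-\delta)B\le\delta+B.\tag{1}$$
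The voting detector errs only at bad indices, so (1) recovers the guarantee of Zhu et al. Flagging nothing has risk at most $e$.

## 3. Corrupted Label Detection Using Balanced Blame

### 3.1 Intuitions

Consider a tight cluster of $k+1\ge3$ instances of class 1, with one instance of class 2 just outside it. The outside instance disagrees with all its neighbors. So does a cluster member if its label is the only corrupted one. Their histograms are identical. However, the cluster member disagrees with the votes of at least $k+1$ neighborhoods, and the outside instance with only one.

Simply counting disagreements would let one mixed neighborhood implicate many clean instances. We therefore give each neighborhood a single unit of blame to distribute.

### 3.2 Algorithm: Balanced Blame

**Scoring function.** Let $D_j=\{i\in V_j:\tilde y_i\ne y_j^{\rm vote}\}$ be the *dissenters* in $V_j$. Every $j$ with $D_j\neq\emptyset$ splits one unit among $D_j$. Let $\ell_i$ be the total received by $i$, and choose the splits to minimize $\sum_i\ell_i^2$. This is a convex quadratic program in at most $N(k+1)$ variables, so it is solvable in polynomial time.

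**Property 3.1 (Balance).** If $j$ sends positive blame to $i$, then $\ell_i\le\ell_{i'}$ for every $i'\in D_j$.

Otherwise, moving a little blame from $i$ to $i'$ would reduce the objective.

**Threshold.** For $\lambda>0$, the threshold detector outputs $T_\lambda=\{i:\ell_i\ge1/(2\lambda)\}$.

**Ranking.** Given an estimate $M\in\{0,\dots,N\}$ of $|C|$, the ranking detector outputs the $M$ instances with the highest scores. SimiFeat's ranking likewise uses estimated counts. No knowledge of $\delta$ or $e$ is needed beyond $M$.

## 4. How Does Feature Geometry Limit Detection?

We first treat a given feature set, and then the worst case in a given dimension. Proofs are in the Appendix.

### 4.1 What Is Achievable on a Given $k$-NN Graph?

For $S\subseteq[N]$, let $\Gamma(S)=\{j:V_j\cap S\ne\emptyset\}$. Let $F$ be an *$e$-random set*, which contains each index independently with probability $e$. Define
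$$\mathrm{def}_\lambda(A)=\max_{S\subseteq A}\big(|S|-\lambda|\Gamma(S)|\big),\qquad 
\Phi_x(\delta)=\inf_{\lambda>0}\Big\{\lambda\delta+\frac{\mathbb E\,\mathrm{def}_\lambda(F)}N\Big\}.$$
By duality, $N\Phi_x(\delta)$ is the largest expected size of a subset of $F$ that meets at most $\delta N$ neighborhoods on average.

**Theorem 4.1.** *For every feature set $x$,*
$$\tfrac18\Phi_x(\delta)\le R_x\le4\Phi_x(\delta+B).$$
*The upper bound is given by threshold detectors. Moreover:*

1. *In every $(\delta,e)$-model on $x$, the ranking detector has risk at most $8\Phi_x(\delta+B)+\mathbb E\big|M-|C|\big|/N$.*
2. *There is a $(\delta,e)$-model on $x$ with symmetric noise in which every detector has risk at least $\Phi_x(\delta)/8-h/(2N)$, even if it knows the model and receives $h$ bits computed from the clean and noisy labels.*

Since $\Phi_x(2\delta)\le2\Phi_x(\delta)$, the bounds on $R_x$ differ by a factor of at most 64 when $\delta\ge B$. By part 2, knowing the noise transition matrix does not weaken the lower bound. Knowing $|C|$ weakens it by only $O((\log N)/N)$.

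### 4.2 How Does the Dimension Affect the Risk?

Let $\tau_d$ be the largest $t$ for which there are $z,z_1,\dots,z_t\in\mathbb R^d$ with
$$\|z_i-z_{i'}\|>\max\{\|z_i-z\|,\|z_{i'}-z\|\}\qquad(i\ne i').\tag{2}$$
Equivalently, $\tau_d$ is the largest number of unit vectors with pairwise angles above $60^\circ$. This is the strict kissing number, and standard packing bounds give $\tau_d=2^{\Theta(d)}$. Put
$$a=\frac{\tau_d}{k+\tau_d},\qquad\psi=\min\{\delta,e,\sqrt{\delta ea}\}.$$

**Theorem 4.2.** *For all $d,k,K,\delta,e$,*
$$\max\{B/2,\ \delta e,\ \psi/10\}\le R_d\le\min\{e,\ \delta+B,\ 2B+32\delta e+96\sqrt{\delta ea}\}.$$
*Hence $R_d=\Theta(B+\delta e+\psi)$ with universal constants. The lower bounds $\delta e$ and $\psi/10$ also hold when instances are required to be i.i.d.*

At a constant noise rate, constant factors matter. The next theorem determines them on both sides of the transition $k\asymp\tau_d$.

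**Theorem 4.3.** *Fix $K,\delta,e$, and let $k\to\infty$ with $d=d(k)$. Then*
$$R_d\longrightarrow\begin{cases}\delta e+\min\{\delta,1-\delta\}\dfrac{e^2}{1-e}&\text{if }\tau_d/k\to0,\\[2mm]\min\{\delta,e\}&\text{if }\tau_d/k\to\infty.\end{cases}$$

**Remark 4.4.** When $d$ is a large multiple of $\log k$, the better of voting and flagging nothing is asymptotically minimax. In particular, the guarantee of Zhu et al. is then asymptotically unimprovable for $\delta\le e$. When $d$ is a small multiple of $\log k$ and $\delta\le1/2$, it can be improved by exactly the factor $(1-e)/e$ in the limit. For $\delta=0.05$ and $e=0.2$, the limiting error falls from 5% to 1.25%. This constant is attained by a second detector, described in Appendix D.

## 5. Soft Labels Are Not Enough

Let $\hat{\boldsymbol y}_n$ be the unweighted histogram of the noisy labels in $V_n$. A *soft-label detector* flags $n$ with a probability that is a function of $(\tilde y_n,\hat{\boldsymbol y}_n)$. We allow this function to be chosen after seeing the whole dataset, including its clean labels. The class contains both versions of SimiFeat, with any score and thresholds, when run on fixed features with unweighted histograms and random tie-breaking.

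**Proposition 5.1.** *For all $k,\delta,e$ and $r<\min\{\delta,e/(2+e)\}$, there is a $(\delta,e)$-model on the line in which every soft-label detector has risk at least $r$. Its noise rate is constant within each neighborhood.*

For $\delta\le e/(2+e)$, the bound (1) is therefore optimal within $B$ for this entire class, in every dimension. The gap to the best detector can cover almost the whole range of $F_1$.

**Proposition 5.2.** *For large $k$, let $\delta=1/(k+2)$ and $e=k^{-3/2}$. There is a $(\delta,e)$-model on the line with symmetric noise in which every soft-label detector has $F_1=O(k^{-1/2})$, while balanced-blame ranking with $M=|C|$ has $F_1=1-O(k^{-1/2})$.*

## 6. Conclusions

When $\delta\ge B$, the value of clusterability for detection is governed by how random sets expand in the reverse $k$-NN graph. Balanced blame extracts this value up to a constant, and unweighted histograms cannot.

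The results are theoretical, and the constants in Theorems 4.1 and 4.2 are not optimized. We claim no improvement on existing benchmarks. The lower bound in Theorem 4.1 and the term $B/2$ in Theorem 4.2 use dependent clean labels, as Definition 2.1 permits. For $\delta<B$, we determine the worst-case rate but not the rate on each individual graph.

## References

- Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Ann. Math.*, 2021.
- Bahri, D., Jiang, H., and Gupta, M. Deep k-NN for noisy labels. *ICML*, 2020.
- Cannings, T., Fan, Y., and Samworth, R. Classification with imperfect training labels. *Biometrika*, 2020.
- Frankston, K., Kahn, J., Narayanan, B., and Park, J. Thresholds versus fractional expectation-thresholds. *Ann. Math.*, 2021.
- Gao, W., et al. On the resistance of nearest neighbor to random noisy labels. arXiv:1607.07526, 2016.
- Hajek, B. Performance of global load balancing by local adjustment. *IEEE Trans. Inf. Theory*, 1990.
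- Lee, D., Pernice, F., Rajaraman, A., and Zadik, I. The fundamental limits of recovering planted subgraphs. arXiv:2503.15723, 2025.
- Mossel, E., Niles-Weed, J., Sun, N., and Zadik, I. A second moment proof of the spread lemma. arXiv:2209.11347, 2022.
- Pasquier, F.-X., Delany, S. J., and Cunningham, P. Blame-based noise reduction. Report TCD-CS-2005-29, 2005.
- Radovanović, M., Nanopoulos, A., and Ivanović, M. Hubs in space. *JMLR*, 2010.
- Reeve, H. and Kabán, A. Fast rates for a kNN classifier robust to unknown asymmetric label noise. *ICML*, 2019.
- Stone, C. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- Tomašev, N. and Buza, K. Hubness-aware kNN classification of high-dimensional data in presence of label noise. *Neurocomputing*, 2015.
- Zhu, Z., Song, Y., and Liu, Y. Clusterability as an alternative to anchor points when learning with noisy labels. *ICML*, 2021.
- Zhu, Z., Dong, Z., and Liu, Y. Detecting corrupted labels without training a model to predict. *ICML*, 2022. arXiv:2110.06283.

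## Appendix

We write $\kappa=e/(1-e)\in(e,1)$. In a two-class model, deciding whether a label is corrupted is equivalent to estimating the clean label. Fixed configurations are perturbed slightly, if necessary, to make all distances distinct.

## A. Proof of Theorem 4.1

### A.1 Upper bounds

**Lemma A.1.** *For every dataset and every $\lambda>0$, we have $|T_\lambda\triangle C|\le4\lambda b+2\,\mathrm{def}_\lambda(C)$.*

*Proof.* If $j$ is good, then $D_j=V_j\cap C$. Clean instances therefore receive blame only from bad indices, and $|T_\lambda\setminus C|\le2\lambda b$.

Let $S=C\setminus T_\lambda$. A good $j\in\Gamma(S)$ has a dissenter with score below $1/(2\lambda)$. By Property 3.1, all its blame goes to dissenters with score below $1/(2\lambda)$, and these lie in $S$. Thus
$$|\Gamma(S)|-b\le\sum_{i\in S}\ell_i\le\frac{|S|}{2\lambda}.$$
It follows that $\mathrm{def}_\lambda(C)\ge|S|/2-\lambda b$. Adding the bounds on $|S|$ and $|T_\lambda\setminus C|$ proves the lemma. ∎

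Given the features and clean labels, $C$ is stochastically dominated by $F$. Since $\mathrm{def}_\lambda$ is monotone in its argument, (1) gives
$$\text{risk}(T_\lambda)\le4\lambda(\delta+B)+2\,\mathbb E\,\mathrm{def}_\lambda(F)/N.\tag{3}$$
Taking the infimum over $\lambda$ proves $R_x\le4\Phi_x(\delta+B)$.

The ranking output $\hat C$ either contains $T_\lambda$ or is contained in it. Hence
$$|\hat C\triangle C|\le\big|M-|T_\lambda|\big|+|T_\lambda\triangle C|\le\big|M-|C|\big|+2|T_\lambda\triangle C|$$
for every $\lambda$. This proves part 1.

### A.2 Lower bound

**The model.** Consider the finite linear program that maximizes $\mathbb E|S_0|$ over conditional laws of $S_0\subseteq F$ given $F$, subject to $\mathbb E|\Gamma(S_0)|\le\delta N$. Dualizing this one constraint shows that its value is $N\Phi_x(\delta)$.

Take an optimal $S_0$, and form $S$ by keeping each element independently with probability $1/4$. Then
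$$\mathbb E|S|=N\Phi_x(\delta)/4,\qquad\mathbb P(A\subseteq S)\le(e/4)^{|A|}\quad\text{for all }A.\tag{4}$$
Assign clean label 2 on $S$ and 1 elsewhere. Every mixed neighborhood is indexed by an element of $\Gamma(S_0)$, so clusterability holds.

Independently draw a $\kappa$-random set $W$ and an $e$-random set $W'$. Put $O=S\cup W$. Assign noisy label 2 on $O\setminus W'$ and 1 elsewhere. Since $\kappa(1-e)=e$, this is symmetric noise. We reveal $O$, $W'$ and the $h$-bit message $U$ to the detector.

**The posterior.** Let $\pi$ be the law of $S$, and put
$$Z=\sum_{s\subseteq O}\pi(s)\kappa^{-|s|}.$$
This is the likelihood ratio of the law of $O$ to the law of $W$. Thus $\mathbb E\log_2Z$ is a relative entropy and is nonnegative.

Let $\rho$ be the conditional probability, given $(O,W')$, of the observed value of $U$. Then $-\mathbb E\log_2\rho$ is a conditional entropy of $U$, so it is at most $h$. By Bayes' rule,
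$$\mathbb P(S=s\mid O,W',U)\le\frac{\pi(s)\kappa^{-|s|}\mathbf 1(s\subseteq O)}{Z\rho}.$$

Draw $S'$ from this posterior, conditionally independently of $S$. Using $\mathbb P(s\subseteq O\mid S)=\kappa^{|s\setminus S|}$ and then (4), we get
$$\mathbb E\big[Z\rho\,4^{|S\cap S'|}\,\big|\,S\big]\le\sum_s\pi(s)(4/\kappa)^{|s\cap S|}\le\sum_{A\subseteq S}(4/\kappa)^{|A|}(e/4)^{|A|}\le2^{|S|}.$$
Therefore $\mathbb E[Z\rho\,4^{|S\cap S'|}2^{-|S|}]\le1$. Jensen's inequality for $\log_2$ gives
$$2\,\mathbb E|S\cap S'|\le\mathbb E|S|+h.$$

**Wrap-up.** Let $p_i$ be the posterior probability that $i\in S$. The expected number of errors of any detector is at least
$$\sum_i\mathbb E\min\{p_i,1-p_i\}\ge\sum_i\mathbb E\,p_i(1-p_i)=\mathbb E|S|-\mathbb E|S\cap S'|\ge\frac{N\Phi_x(\delta)}8-\frac h2.$$
This proves part 2. Taking $h=0$ gives the lower bound on $R_x$. ∎

## B. Proof of the Upper Bound in Theorem 4.2

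Call $I\subseteq[N]$ *independent* if $i\notin V_j$ for all distinct $i,j\in I$. Let $\alpha$ be the largest size of such a set. The dimension enters our upper bounds only through the next lemma.

**Lemma B.1.** $\alpha\le aN$.

*Proof.* Let $I$ be independent and $n\notin I$. Suppose $n\in V_i\cap V_{i'}$ for distinct $i,i'\in I$. Then $\|x_i-x_{i'}\|$ exceeds both $\|x_i-x_n\|$ and $\|x_{i'}-x_n\|$. By (2), $n$ lies in at most $\tau_d$ neighborhoods indexed by $I$. Counting incidences gives $k|I|\le\tau_d(N-|I|)$. ∎

We next spread almost every instance thinly over the neighborhoods that contain it, without overloading any neighborhood.

**Lemma B.2.** *Let $m>0$ and $0<g\le1/4$. There are weights $0\le w_{ji}\le1/(3m)$, depending only on the graph and vanishing unless $i\in V_j$, such that*
$$c_i:=\sum_jw_{ji}\le1,\qquad r_j:=\sum_iw_{ji}\le\frac1{1-2g},$$
$$\sum_i(1-c_i)+3m^2\sum_{j,i}w_{ji}^3\le\tfrac92g^{-5/2}m\alpha.\tag{5}$$

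*Proof.* Minimize the left side of (5) over nonnegative weights with the stated support and the constraints on $c_i,r_j$. The minimizer has $w_{ji}\le1/(3m)$, because $3m^2w^3-w$ increases beyond that point and lowering a weight preserves feasibility.

The program is convex with linear constraints, so strong duality holds. Use multipliers $1-u_i\ge0$ for the constraints on $c_i$, and $v_j\ge0$ for those on $r_j$. Since $\sup_{w\ge0}(\xi w-3m^2w^3)=2\xi_+^{3/2}/(9m)$, the optimal value is the supremum of
$$\sum_i\Big(u_i-\frac{v_i}{1-2g}\Big)-\frac2{9m}\sum_j\sum_{i\in V_j}(u_i-v_j)_+^{3/2}.$$

Discard the indices whose term in the first sum is nonpositive. The others have $0<u_i\le1$. Partition them into groups $A_t$ on which $(1-g)t<u_i\le t$, for $t=1,1-g,(1-g)^2,\dots$. For $i,j\in A_t$, we have $v_j<(1-2g)t$ and hence $u_i-v_j>gt$.

Let $s=|A_t|$. Turán's theorem says that a graph with $s$ vertices and independence number at most $\alpha$ has at least $(s^2/\alpha-s)/2$ edges. Including the pairs $(j,j)$, there are thus at least $s^2/(2\alpha)$ pairs $(j,i)\in A_t^2$ with $i\in V_j$. Dropping the pairs between groups, $A_t$ contributes at most
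$$st-\frac{(gt)^{3/2}s^2}{9m\alpha}\le\tfrac94g^{-3/2}m\alpha\sqrt t.$$
Finally, $\sum_t\sqrt t=1/(1-\sqrt{1-g})\le2/g$. ∎

**Lemma B.3.** *If $\lambda\ge4e$, then $\mathbb E\,\mathrm{def}_\lambda(F)\le144\,e\alpha/\lambda$.*

*Proof.* Apply Lemma B.2 with $m=1/\lambda$ and $g=1/4$. Put $X_j=m\sum_{i\in F}w_{ji}$. For every $S\subseteq F$,
$$|S|\le\sum_{i\in F}(1-c_i)+\lambda\sum_{j\in\Gamma(S)}X_j.$$
Consequently,
$$\mathrm{def}_\lambda(F)\le\sum_{i\in F}(1-c_i)+\lambda\sum_j(X_j-1)_+.\tag{6}$$

Fix $j$ and write $f_i=mw_{ji}\le1/3$. We have $\mathbb EX_j=e\sum_if_i\le2me\le1/2$. The elementary inequality $(y-1/2)_+\le y^4$ gives
$$\mathbb E(X_j-1)_+\le\mathbb E(X_j-\mathbb EX_j)^4\le e\sum_if_i^4+3\Big(e\sum_if_i^2\Big)^2\le3e\sum_if_i^3.$$
The last step uses $(\sum f_i^2)^2\le(\sum f_i)(\sum f_i^3)$. The expectation of (6) is therefore at most $e$ times the left side of (5), which is at most $144\,em\alpha$. ∎

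**Wrap-up.** The bounds $e$ and $\delta+B$ are in Section 2. If $\delta<B$, voting has risk at most $2B$. Otherwise, take $\lambda=4e+6\sqrt{ea/\delta}$. Inequality (3) also holds with random features. Together with Lemmas B.1 and B.3, it gives
$$R_d\le8\lambda\delta+288\,ea/\lambda\le32\delta e+96\sqrt{\delta ea}.\qquad∎$$

## C. Proof of the Lower Bounds in Theorem 4.2

### C.1 The term $B/2$

Take $N=k+1$, one common clean label uniform on $\{1,2\}$, and symmetric noise. No neighborhood is mixed. The Bayes rule is majority voting with fair ties, and its error is at least $B/2$. Distant independent copies give arbitrarily large $N$.

### C.2 The term $\psi/10$

**Construction.** Put $t=\min\{\tau_d,k\}$ and $\beta=t/k\ge a$. Let $m$ be the point of $[1,1/\beta]$ closest to $\sqrt{\delta/(e\beta)}$.

Take $G$ distant copies of a configuration (2). In each copy, replace $z$ by a tiny ball, the *core*, and $z_1,\dots,z_t$ by tiny balls, the *satellites*. Draw $N=10kG$ features i.i.d., uniformly within balls. Each satellite has probability $m/N$, and each core has probability $(10k-tm)/N\ge9k/N$. The total satellite mass is $\mu=\beta m/10\ge1/(10k)$.

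Core instances have class 1. Satellite instances independently have class 2 with probability $q=\min\{e,\delta/(3m\mu)\}$, and class 1 otherwise. The noise is symmetric.

**Clusterability.** Fix $j$. The number of other instances in the core of its copy is binomial with mean at least $8k$. By the Chernoff bound, it is below $k$ with probability at most $\exp(-3k)$. Outside this event, (2) confines $V_j$ to that core and the ball containing $x_j$.

The expected number of satellite instances in $V_j$ is therefore at most
$$\mu(1+m)+(k+1)\exp(-3k)\le\mu(2+m)\le3m\mu,$$
where we used $(k+1)\exp(-3k)\le1/(10k)$. Thus $V_j$ is mixed with probability at most $3m\mu q\le\delta$.

**Risk.** Instances are independent and $q(1-e)\le(1-q)e$. Always predicting class 1 is therefore a Bayes rule. Its risk is
$$q\mu\ge\tfrac1{10}\min\{e\beta m,\delta/m\}=\tfrac1{10}\min\{\delta,e,\sqrt{\delta e\beta}\}\ge\psi/10.$$

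### C.3 The term $\delta e$

We prove the stronger bound
$$R_d\ge\delta e+\min\{\delta,1-\delta\}\,e\kappa.\tag{7}$$

Fix $0<\delta'<\delta$ and put $\mu=\min\{\delta',1-\delta'\}$. Draw instances i.i.d., with features uniform within four distant balls, as follows. Only classes 1 and 2 occur.

| Ball | Mass | Probability of class 2 | Flip rates of classes 1, 2 |
|---|---|---|---|
| 1 | $\mu$ | $0$ | $e,\ e$ |
| 2 | $\mu$ | $\kappa$ | $0,\ e$ |
| 3 | $\delta'-\mu$ | $1/2$ | $e,\ e$ |
| 4 | $1-\delta'-\mu$ | $0$ | $e,\ e$ |

A second model exchanges the roles of balls 1 and 2. In both models, the expected mixed fraction is at most $\delta'+o(1)$ as $N\to\infty$. Both are thus $(\delta,e)$-models for large $N$. They have the same observed law, since noisy label 2 has probability $e$ in each of the first two balls.

Consider an instance in one of those balls. If its noisy label is 2, it is corrupted in one model and clean in the other, so its two error probabilities sum to 1. If its noisy label is 1, its corruption probabilities are $0$ and $\kappa^2$, so its two error probabilities sum to at least $\kappa^2$. In ball 3, every detector errs with probability at least $e$.

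The average risk over the two models is therefore at least
$$\mu\big(e+(1-e)\kappa^2\big)+(\delta'-\mu)e=\delta'e+\mu e\kappa.$$
Letting $\delta'\uparrow\delta$ proves (7). ∎

## D. Proof of Theorem 4.3

In both cases $B\to0$.

**Case 1: $\tau_d/k\to\infty$.** In a configuration (2) with $t=\tau_d$, place $k+1$ instances of class 1 very close to $z$, and one satellite instance at each $z_i$. The satellite fraction is $\mu=\tau_d/(k+1+\tau_d)$. Give each satellite class 2 independently with probability $q=\min\{e,\delta/\mu\}$, and class 1 otherwise. Use symmetric noise.

A satellite belongs only to its own neighborhood, so the expected mixed fraction is $q\mu\le\delta$. As in C.2, the Bayes risk is $q\mu$. Hence
$$\min\{\delta,e\mu\}\le R_d\le\min\{e,\delta+B\},$$
and $\mu\to1$.

**Case 2: $\tau_d/k\to0$.** The lower bound is (7). For the upper bound, fix $g\in(0,1/4]$ and $\theta\in\{1,1-\kappa\}$. Take the weights of Lemma B.2 with $m=1$, and put $\eta=\frac92g^{-5/2}a$, which tends to 0.

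We have $\sum_i(1-c_i)\le\eta N$, $\sum w_{ji}^3\le\eta N$ and $\sum w_{ji}\le N$. With $\sigma_j^2=\sum_iw_{ji}^2$, two applications of Cauchy–Schwarz give $\sum_j\sigma_j\le\eta^{1/4}N$.

*The detector.* Put $p_j=\sum_{i\in D_j}w_{ji}$, and say that $j$ *passes* if $p_j\le er_j+g$. Instance $i$ selects $j$ with probability $w_{ji}$, and selects nothing with probability $1-c_i$. If its selected $j$ passes and $i\in D_j$, flag $i$ with probability $\theta$. Otherwise, do not flag it.

Given the data, let $L_j$ be the expected number of errors among instances that select $j$. Always $L_j\le r_j\le2$.

*Exceptional neighborhoods.* Measure subsets of $V_j$ by the weights $w_{ji}$. Let $z_j$ be the weight of the corrupted instances. Let $z_{j,y}$ be the weight of the corrupted instances whose clean label differs from $y$.

Call $j$ *exceptional* if $V_j$ is pure with a wrong vote, or if one of these $K+1$ quantities exceeds its mean by more than $g$. Means are conditional on the features and clean labels. Each quantity has conditional variance at most $\sigma_j^2$. By Markov's inequality for the absolute deviations, the expected exceptional fraction is at most
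$$B+(K+1)\eta^{1/4}/g=o(1).$$

*Other neighborhoods.* Suppose $j$ is not exceptional, and put $\bar e=e/(1-2g)+g$. Then $z_j\le er_j+g\le\bar e$.

- If $V_j$ is pure, then $p_j=z_j$. So $j$ passes and $L_j\le(1-\theta)\bar e$.
- If $V_j$ is mixed and $j$ does not pass, then $L_j=z_j\le\bar e$.
- If $V_j$ is mixed and $j$ passes, let $y$ be its vote and $u$ the weight of its clean dissenters. Instances with clean label other than $y$ have weight $u+z_{j,y}$. Thus $z_{j,y}\le e(u+z_{j,y})+g$, which gives $z_{j,y}\le\kappa u+2g$. Every corrupted non-dissenter is counted in $z_{j,y}$. Since $\theta+\kappa\ge1$,
$$L_j\le\theta u+(1-\theta)(p_j-u)+\kappa u+2g\le(\theta+\kappa)\bar e+2g.$$

*Wrap-up.* Instances that select nothing contribute at most $\eta$ to the risk. Uniformly over $N$ and over models, the risk is therefore at most
$$\big[\delta(\theta+\kappa)+(1-\delta)(1-\theta)\big]\bar e+2g+o(1).$$
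Let $k\to\infty$ and then $g\to0$. The choice $\theta=1$ gives $\delta e+\delta e\kappa$, and $\theta=1-\kappa$ gives $\delta e+(1-\delta)e\kappa$. The smaller value matches (7). ∎

## E. Proofs for Section 5

For $0\le s\le k+1$, an *$s$-block* on the line is a tight core of $k+1$ instances of class 1, together with a tight group of $s$ satellites of class 2 at distance 1. Blocks are placed far apart. A core instance's neighborhood is its core. A satellite's neighborhood consists of all $s$ satellites and $k+1-s$ core instances.

Say that an instance has *type $s$* if its noisy label is 2 and its neighborhood contains exactly $s$ noisy labels equal to 2. A soft-label detector flags all instances of one type with the same probability.

### E.1 Proof of Proposition 5.1

Choose $\beta\in(0,1)$ so that
$$r<r':=\frac{\beta e}{1+\beta(1+e)}<\delta.$$
Let $p_s=\mathbb P(\mathrm{Bin}(k+1,e)=s)$. Take $G$ zero-blocks whose labels are flipped to 2 at rate $e$. For each $s$, add $\lfloor\beta Gp_s\rfloor$ noiseless $s$-blocks.

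As $G\to\infty$, we have $N/G\to(k+1)(1+\beta(1+e))$, and the satellite fraction tends to $r'$. Only satellites can have mixed neighborhoods, so this is a $(\delta,e)$-model for large $G$.

By the law of large numbers, type $s$ contains $sp_sG+o(G)$ corrupted instances and $\beta sp_sG+o(G)$ clean ones, with probability tending to 1. Any common flagging probability incurs, in expectation, at least the smaller of these counts. Summing over $s$ gives at least $\beta e(k+1)G-o(G)$ expected errors, uniformly over soft-label detectors. The risk is thus at least $r'-o(1)>r$. ∎

### E.2 Proof of Proposition 5.2

Take $G$ one-blocks with symmetric noise, where $G$ is sufficiently large in terms of $k$. The mixed fraction is $1/(k+2)$, and $\mathbb E|C|=G(k+2)e$.

**Soft-label detectors.** In a block with no corruption, the satellite is clean and has type 1. Since $ke\to0$, with probability $1-o(1)$ as $G\to\infty$ there are at least $G/2$ such blocks and at most $2G(k+2)e$ corruptions. On this event, a fraction at most $4(k+2)e$ of type 1 is corrupted.

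A corrupted instance outside type 1 is either a satellite or shares its core with another corrupted instance. The expected number of these is at most $G(e+k(k+1)e^2)$. Hence
$$\mathbb E|\hat C\cap C|\le4(k+2)e\,\mathbb E|\hat C|+\Big(\frac1{k+2}+ke\Big)\mathbb E|C|+o(G),$$
which gives $F_1=O(k^{-1/2})$.

**Balanced blame.** Take $\lambda=1/(k+1)$. The quantity $\mathrm{def}_\lambda(F)$ is additive over blocks. A block contributes zero if it meets $F$ in exactly one instance and that instance is in the core. Otherwise, it contributes at most its number of elements of $F$. Therefore
$$\frac{\mathbb E\,\mathrm{def}_\lambda(F)}N\le\frac e{k+2}+(k+1)e^2=O(k^{-2}).$$

Also $B\le(4e)^{(k+1)/2}$, so $\lambda(\delta+B)=O(k^{-2})$. By Theorem 4.1, ranking with $M=|C|$ has risk $O(k^{-2})$. Finally, $1-F_1=\text{risk}/(2e)=O(k^{-1/2})$. ∎
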